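\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\F{{\mathbb F}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\DeclareMathOperator{\cl}{cl}
\newcommand\np[1]{\langle #1\rangle}
\let\phi\varphi
\let\eps\varepsilon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Short proofs for staircases and multipartite secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Csirmaz, Mat\'u\v s and Padr\'o characterized the $\kappa$-ideal multipartite
access structures, and computed the Shannon complexity $\kappa$ for three
families of bipartite ones: staircases with two points, regular staircases
with square steps, and staircases of height 1 whose steps are wide enough. In
each family the widths are at least 2, and a suitable minimal point must avoid
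a coordinate axis. We give short, self-contained proofs under the same
assumptions. First, the characterization is read off a single polymatroid in
which the classes of participants are also elements. Second, one formula gives
the upper bound for the first two families. Third, for the last family the
construction of a submodular function is replaced by counting the bars of a
histogram. This produces a linear scheme, so the Shannon bound is the true
information ratio even when the widths differ. A matching linear scheme is
given for the two-point family as well.
\end{abstract}

\section{Introduction}

In secret sharing, introduced by Blakley \cite{blakley} and Shamir
\cite{shamir}, a dealer hands out shares to a finite set $N$ of participants.
Qualified subsets must be able to compute the secret, and all other subsets
must learn nothing about it. The qualified sets form the \emph{access
structure} $\Gamma$, an upward closed family with $N\in\Gamma$ and
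$\emptyset\notin\Gamma$. Members of minimal qualified sets are
\emph{essential}. A scheme is \emph{linear} if the secret and the shares are
linear functions of a uniform random vector over a finite field.

A \emph{polymatroid} is a non-decreasing submodular set function $h$ with
$h(\emptyset)=0$. We often omit union signs, and write $h(p\mid X)=h(pX)-h(X)$.
Let $0\notin N$ stand for the secret. A polymatroid on $0\cup N$
\emph{realizes} $\Gamma$ if, for $X\subseteq N$, the value $h(0\mid X)$ is $0$
when $X\in\Gamma$ and is $1$ otherwise. Its \emph{complexity} is
$\max_{p\in N}h(p)$. The least complexity of a realization, which is the
optimum of a linear program, is the \emph{Shannon complexity} $\kappa(\Gamma)$
\cite{MP}. When it equals 1, $\Gamma$ is \emph{$\kappa$-ideal}. The joint
entropies in any scheme, divided by the entropy of the secret, realize
$\Gamma$. Thus $\kappa(\Gamma)\le\sigma(\Gamma)\le\lambda(\Gamma)$, where
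$\sigma$ and $\lambda$ are the infima of the complexity over all schemes and
over linear schemes.

Given a partition $N=N_1\cup\dots\cup N_m$, the structure $\Gamma$ is
\emph{$m$-partite} if it is invariant under permutations within the classes.
In the \emph{bipartite} case \cite{PS} a set $X$ is represented by the point
$(|X\cap N_1|,|X\cap N_2|)$. The minimal qualified points
$(i_1,j_1),\dots,(i_\ell,j_\ell)$, listed so that $i_1<\dots<i_\ell$, form the
\emph{staircase} of $\Gamma$. Its $k$-th step has \emph{width}
$w_k=i_{k+1}-i_k$ and \emph{height} $j_k-j_{k+1}$. We assume $\ell\ge2$, since
a single point gives a conjunction of thresholds, which has complexity 1. When
all widths are at least 2, put
\begin{equation}\label{eq:kappa0}
  S=\sum_{k=1}^{\ell-1}\frac1{w_k-1},\qquad \kappa_0=1+\frac{\ell-1}{1+S}.
\end{equation}

\subsection*{Main results}

We reprove the two principal results of Csirmaz, Mat\'u\v s and Padr\'o
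\cite{CMP}: their characterization of $\kappa$-ideal structures in a), and
their determination of $\kappa$ for staircases in b) and c). No statement of
\cite{CMP} is assumed. Their results on representability of ideal structures,
their sporadic three-point scheme, and their continuous problem are not
discussed.

a) \emph{The $\kappa$-ideal $m$-partite structures are exactly those obtained
by generic extensions from an integer polymatroid on the classes, with ranks
bounded by the class sizes, and a non-trivial modular cut.} This is
\cite[Theorem 2.5]{CMP}, a reformulation of a theorem of Farr\`as,
Mart\'\i-Farr\'e and Padr\'o \cite{FMP}. The proof in \cite{CMP} studies
minimal flats and independent sets to show that a symmetric matroid is
determined by the ranks of unions of classes; a shorter proof of that fact is
in \cite[Lemmas 2.8 and 2.9]{CHLSW}. Section \ref{sec:ideal} bypasses this
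step. The transposition argument used in both papers, applied after the classes
have been adjoined as elements, is already the definition of a generic
extension.

b) \emph{Let $w\ge2$. Then $\kappa(\Gamma)=2-1/w$ for a two-point staircase
with $i_1>0$, width $w$ and height at most $w$. The same holds if all widths and
heights equal $w$ and some minimal point lies on neither axis.} These are
\cite[Theorems 4.1 and 4.2]{CMP}, where each upper bound is given by a diagram
of edge values to be checked against six conditions. In Section
\ref{sec:square} we write the periodic one of these diagrams as a three-term
formula and derive both theorems from it.

c) \emph{Suppose all heights are $1$, all widths are at least $2$, and $i_1>0$.
Then $\kappa(\Gamma)\ge\kappa_0$, with equality if and only if all widths are at
least $\kappa_0$. In that case a linear scheme attains $\kappa_0$.} This contains
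Theorems 4.3, 4.4, 4.5 and 5.1 of \cite{CMP}, and here the saving is the
largest. In \cite{CMP} tightness requires a third diagram; strictness requires
a separate system of inequalities and is proved for intermediate steps; and
linear schemes, found for equal widths only, require two more constructions.
Our lower bound in Section \ref{sec:tools} follows their argument, but
strictness is obtained by just looking at its case of equality. One scheme in
Section \ref{sec:linear} replaces the diagram and both constructions, and leaves
no submodularity to be verified.

d) As a supplement, \emph{the value $2-1/w$ for the two-point staircases in
{\upshape b)} is attained by a linear scheme.} Farr\`as, Metcalf-Burton, Padr\'o
and V\'azquez \cite{FMPV} found optimal schemes when $j_2=0$ by mixing two
perfect schemes. The same method underlies \cite[Theorem 5.1]{CMP}, and was
recently carried over to one-element extensions of matroid ports by Huang and
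Chen \cite{HC}. The schemes for unequal widths in c), and for $j_2>0$ in d),
appear to be new.

\section{Ideal multipartite structures}\label{sec:ideal}

Let $f$ be a polymatroid and $\chi$ a $\{0,1\}$-valued function on the subsets
of its ground set. Extend $f$ to a new element $u$ by $f(uJ)=f(J)+1-\chi(J)$.
The result is a polymatroid if and only if
\begin{equation}\label{eq:ext}
  \text{$\chi$ is non-decreasing, and $f-\chi$ is non-decreasing and submodular.}
\end{equation}
To see this, sort the axioms $f(p\mid J)\ge f(p\mid qJ)\ge0$ according to
whether $u$ is one of $p,q$, or is in $J$.

For integer $f$, condition (\ref{eq:ext}) has a familiar form due to Crapo
\cite{crapo}. Put $\cl(J)=\{p:f(p\mid J)=0\}$; such sets are the \emph{flats}.
The pair $I,J$ is \emph{modular} if $f(I)+f(J)=f(I\cup J)+f(I\cap J)$. A
\emph{modular cut} is an upward closed family $\M$ of flats containing the
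intersection of each of its modular pairs. Let $\chi$ be non-decreasing. By
integrality, $f-\chi$ is non-decreasing exactly when $\chi(J)=\chi(\cl J)$ for
all $J$, and it is submodular exactly when no modular pair has
$\chi(I)=\chi(J)=1$ and $\chi(I\cap J)=0$. The closures of a modular pair form a
modular pair with intersection $\cl(I\cap J)$. So (\ref{eq:ext}) says that
$\chi$ is the indicator of $\cl(J)\in\M$ for a modular cut $\M$. The cut is
\emph{non-trivial} if $\chi$ is not constant.

The flats containing a fixed element $k$ form a modular cut. It gives the
\emph{generic extension along $k$}:
\begin{equation}\label{eq:generic}
  f(uJ)=\min\{f(kJ),\,f(J)+1\}.
\end{equation}

The next lemma is the polymatroid form of the Brickell--Davenport theorem
\cite{BD}. For completeness we include a condensed version of the proof by
Mat\'u\v s \cite{matus}, which builds on \cite{BK}.

\begin{lemma}\label{lemma:BD}
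A $\kappa$-ideal $\Gamma$ has exactly one realization of complexity $1$ in which
the inessential participants have rank $0$. This realization is a matroid.
\end{lemma}
\begin{proof}
For existence, take a realization of complexity 1 and delete the inessential
participants from its argument. Now let $h$ be any realization of the stated
kind. If $Y$ is unqualified and $pY$ is qualified, then
$1\ge h(p\mid Y)=h(p\mid 0Y)+1$, so
\begin{equation}\label{eq:pivot}
  h(p\mid Y)=1,\qquad h(p\mid 0Y)=0.
\end{equation}
Let $X\ne\emptyset$ consist of essential participants. There is an unqualified
$K$ with $XK$ qualified; take a minimal one. By (\ref{eq:pivot}) and
submodularity, $h(X'K)=h(X')+|K|$ for all $X'\subseteq X$. Add the elements of
$X$ to $K$ one by one, let $p$ be the one at which the set becomes qualified,
and put $Z=XK\setminus p$. By (\ref{eq:pivot}) and submodularity again,
$h(p\mid 0Z)=0$. As $pZ$ is qualified,
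$$
  h(X)-h(X\setminus p)=h(p\mid Z)=h(0\mid Z).
$$
The last value is 0 or 1, and both it and the choice of $p$ depend only on
$\Gamma$. Induction on $|X|$ shows that $h$ is integer and is determined by
$\Gamma$.
\end{proof}

Regard $[m]=\{1,\dots,m\}$ as disjoint from $N$, and put
$N_I=\bigcup_{k\in I}N_k$ for $I\subseteq[m]$.

\begin{theorem}\label{thm:ideal}
The $\kappa$-ideal $m$-partite access structures on $N_1\cup\dots\cup N_m$ are
exactly those produced as follows. Choose an integer polymatroid $f$ on $[m]$
with $f(k)\le|N_k|$ for all $k$. Extend it to $0$ by a non-trivial modular cut.
Add the members of each $N_k$ generically along $k$, and let $h$ be the
restriction to $0\cup N$. Then $h$ is a matroid, and the structure is
$\{X\subseteq N:h(0X)=h(X)\}$.
\end{theorem}
\begin{proof}
By (\ref{eq:generic}), a rank is computed by either replacing each participant
with its class or deleting it at cost 1. Thus, for $X\subseteq N$,
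$$
  h(X)=\min_{I\subseteq[m]}\big(f(I)+|X\setminus N_I|\big),\qquad
  h(0X)=\min_{I\subseteq[m]}\big(f(0I)+|X\setminus N_I|\big),
$$
which is the expansion of Helgason \cite{helgason}. So the integer polymatroid
$h$ is a matroid, it is symmetric within the classes, and $h(0)=1$. From
$f(k)\le|N_k|$ we get $h(N)=f([m])=f(0[m])=h(0N)$. Hence $h$ realizes a
$\kappa$-ideal $m$-partite access structure.

Conversely, let $\Gamma$ be such a structure and $h$ its matroid from Lemma
\ref{lemma:BD}. Being unique, $h$ is symmetric within the classes. Adjoin the
classes as elements, that is, consider the integer polymatroid
$$
  f(X\cup I)=h(X\cup N_I),\qquad X\subseteq 0\cup N,\quad I\subseteq[m].
$$
Let $p\in N_k$, and let $J$ be any set not containing $p$. If $f(p\mid J)=0$,
then transposing $p$ with the other members of $N_k\setminus J$ shows that
$f(k\mid J)=0$. Otherwise $f(k\mid J)\ge f(p\mid J)=1$. This is
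(\ref{eq:generic}): every participant is generic along its class. Therefore the
procedure rebuilds $f$ from its restriction to $0\cup[m]$. That restriction is
an admissible choice, as $f(k)\le|N_k|$, $f(0)=1$ and $f(0\mid[m])=0$.
\end{proof}

\section{Grid functions and lower bounds}\label{sec:tools}

From now on $\Gamma$ is bipartite, and $\chi(i,j)$ is the indicator of its
qualified points. A function on a rectangular grid is a \emph{rank function} if
its horizontal and vertical increments are non-negative, and are non-increasing
in both coordinates. This just says that the corresponding symmetric set
function is non-decreasing and submodular. As in \cite{FMPV}, a realization can
be averaged over the permutations within $N_1$ and $N_2$ without increasing its
complexity. By (\ref{eq:ext}), therefore, $\kappa(\Gamma)$ is the least possible
value of the largest increment of $f$, subject to
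\begin{equation}\label{eq:grid}
  \text{both $f$ and $g=f-\chi$ are rank functions on }
  \{0,\dots,|N_1|\}\times\{0,\dots,|N_2|\}.
\end{equation}
Additive constants play no role here. In this section fix an optimal $f$, and
write $\kappa=\kappa(\Gamma)$ and $d(i,j)=f(i,j)-f(i-1,j)$. Apart from the case
of equality, the following is \cite[Lemma 3.2]{CMP}.

\begin{lemma}\label{lemma:step}
Let a step of width $w\ge2$ start at the minimal point $(i,j)$ with $i>0$. Put
$e=d(i,j)$ and $e'=d(i+w,j-1)$. Then $e'\ge1$ and
\begin{equation}\label{eq:step}
  e-e'\ge1-\frac{\kappa-1}{w-1}.
\end{equation}
Equality in {\upshape(\ref{eq:step})} implies $w\ge\kappa$.
\end{lemma}
\begin{proof}
Both edges lead from an unqualified point to a qualified one, so $g$ has
increments $e-1$ and $e'-1$ on them. In particular $e'\ge1$. Now
\begin{align*}
 (w-1)e' &\le f(i+w-1,j-1)-f(i,j-1)\\
   &\le g(i+w-1,j)-g(i,j)+\kappa-1 \;\le\; (w-1)(e-1)+\kappa-1 .
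\end{align*}
The first and last inequalities hold by concavity along rows. The middle one
uses that $f=g$ at $(i+w-1,j-1)$, that $g$ is non-decreasing, and that
$f(i,j-1)\ge f(i,j)-\kappa=g(i,j)+1-\kappa$.

In case of equality $f(i,j)-f(i,j-1)=\kappa\ge f(i-1,j)-f(i-1,j-1)$. Then
$e\ge d(i,j-1)\ge e'$, so the right hand side of (\ref{eq:step}) is
non-negative.
\end{proof}

\begin{corollary}\label{cor:lower}
{\upshape a)} If $i_k>0$ and $w_k\ge2$ for some $k<\ell$, then $\kappa\ge2-1/w_k$.

{\upshape b)} If all heights are $1$, all widths are at least $2$, and $i_1>0$,
then $\kappa\ge\kappa_0$. The inequality is strict if any width is less than
$\kappa_0$.
\end{corollary}
\begin{proof}
For a) use $\kappa-1\ge e-e'$ in (\ref{eq:step}). In b) the value $e'$ of each
step is the value $e$ of the next one, so summing (\ref{eq:step}) gives
$\kappa-1\ge\ell-1-(\kappa-1)S$, that is, $\kappa\ge\kappa_0$. If
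$\kappa=\kappa_0$, then every instance of (\ref{eq:step}) is an equality.
\end{proof}

\section{Shannon complexity of square and two-point staircases}\label{sec:square}

Fix $w\ge2$. For $(x,y)\in\Z^2$ write $x=wa+r$ and $y=wb+s$ with $0\le r,s<w$,
and put $u=x+wb$. The \emph{periodic staircase} $\Gamma_\infty$ consists of the
points with $a+b\ge0$, or equivalently $u\ge0$. Its minimal points are
$(wa,-wa)$, $a\in\Z$. With $\np z=\min\{z,0\}$ define, for $\eps\in\{0,1\}$,
\begin{equation}\label{eq:F}
  F_\eps(x,y)=(w-1-s)\,\np{u+1-w}+w\,\np{u+\eps}+s\,\np{u+w}.
\end{equation}
The difference $F_1-F_0$ is $0$ on $\Gamma_\infty$ and is $w$ elsewhere. Let
$\Delta F(x,y)=F(x+1,y)-F(x,y)$.

\begin{lemma}\label{lemma:F}
$F_0$ and $F_1$ are rank functions on $\Z^2$, symmetric in $x$ and $y$. Moreover
$\Delta F_1\le\Delta F_0\le2w-1$ everywhere, and $\Delta F_0\le w-1$ on
$\Gamma_\infty$.
\end{lemma}
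\begin{proof}
$\Delta F_\eps$ is the number of negative entries in the sorted list
$$
  \underbrace{u+1-w,\ \dots,\ u+1-w}_{w-1-s},\quad
  \underbrace{u+\eps,\ \dots,\ u+\eps}_{w},\quad
  \underbrace{u+w,\ \dots,\ u+w}_{s}.
$$
This gives the stated bounds. No entry decreases when $x$ grows by one, and the
same is true for $y$. Indeed, if $s<w-1$, one copy of $u+1-w$ turns into $u+w$.
If $s=w-1$, the new list has $w-1$ copies of $u+1$ followed by $w$ copies of
$u+w+\eps$. Thus the horizontal increments are as required. The vertical ones
follow by symmetry, which is seen by expanding (\ref{eq:F}):
$$
 F_0(x,y)=\begin{cases}
   0 & \text{if } a+b\ge1,\\
   -(w-1-r)(w-1-s) & \text{if } a+b=0,\\
   (2w-1)(x+y)-(w-1)^2-rs & \text{if } a+b=-1,\\
   (2w-1)(x+y)-(w-1)^2 & \text{if } a+b\le-2.
 \end{cases}
$$
As $\Gamma_\infty$ is symmetric, so is $F_1$.
\end{proof}

\begin{theorem}\label{thm:square}
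Let $w\ge2$. Then $\kappa(\Gamma)=2-1/w$ in each of the following cases:
\begin{itemize}
\item[\upshape a)] $\ell=2$, $i_1>0$, and $i_2-i_1=w\ge j_1-j_2$;
\item[\upshape b)] all widths and heights equal $w$, and some minimal point has
two positive coordinates.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bound is Corollary \ref{cor:lower}\,a); if the point in b) is the last
one, first exchange $N_1$ and $N_2$.

In the coordinates $x=i-i_1$, $y=j-j_1$ both structures are intersections of
$\Gamma_\infty$ with a quadrant $x\ge x_0$, $y\ge y_0$, namely for $x_0=0$ and
$y_0=j_\ell-j_1$. For any such intersection, with indicator $\chi$, define $f$ by
$$
  wf(x,y)=F_0\big(\max\{x,x_0\},\max\{y,y_0\}\big)
     +(2w-1)\big(\np{x-x_0}+\np{y-y_0}\big),
$$
and let $g=f-\chi$. The horizontal increment of $wf$ at $(x,y)$ is $2w-1$ for
$x<x_0$, and is $\Delta F_0(x,\max\{y,y_0\})$ for $x\ge x_0$. For $wg$ there are
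two changes, both in the rows $y\ge y_0$: the function $F_1$ replaces $F_0$, and
the increment at $x=x_0-1$ drops to $w-1$ when $(x_0,y)$ is qualified. By Lemma
\ref{lemma:F}, the horizontal increments of both functions are non-negative, at
most $2w-1$, and non-increasing in $x$ and $y$. Vertical increments are handled
symmetrically. So $f$ satisfies (\ref{eq:grid}) with increments at most $2-1/w$.
\end{proof}

\section{Matching linear schemes}\label{sec:linear}

Participants are identified with distinct elements of a large finite field
$\F$. A matrix will be called \emph{generic} if it avoids the zeros of finitely
many prescribed non-zero polynomials in its entries. Their number and degrees
will be bounded independently of $\F$, so such a matrix exists when $\F$ is large
enough.

The next lemma concatenates ramp schemes \cite{BM}. This is the device by which
Farr\`as, Hansen, Kaced and Padr\'o \cite{FHKP} construct non-perfect schemes
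for a single class of participants.

\begin{lemma}\label{lemma:ramp}
Let $c_0=0$, and let $c_1,\dots,c_n$ be non-negative integers. A vector $v$ of
$c_1+\dots+c_n$ field elements can be shared linearly among $n$ participants so
that
\begin{itemize}
\item[\upshape a)] each share consists of $\sum_t\max\{c_t-c_{t-1},0\}$ field
elements;
\item[\upshape b)] any $i$ shares are equivalent to $c_1+\dots+c_i$ linearly
independent linear forms in $v$, together with random values independent of $v$.
\end{itemize}
\end{lemma}
\begin{proof}
First let $c_t=1$ for $a<t\le b$, and $c_t=0$ otherwise. The shares are the
values of a polynomial of degree less than $b$ whose lowest $a$ coefficients
are random, and whose other coefficients form $v$. Up to $a$ values are uniform
whatever $v$ is. Given $i>a$ values, subtract from the others the interpolation
of the first $a$. This cancels the random coefficients and leaves linear forms
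in $v$. They have rank $\min\{i,b\}-a$, because the $i$ values have rank
$\min\{i,b\}$.

In general, cut the histogram with columns $c_1,\dots,c_n$ into maximal
horizontal bars of height one. Write the entries of $v$ into its cells, and
share each bar independently as above. Each bar costs one field element, and
$\max\{c_t-c_{t-1},0\}$ bars start in column $t$.
\end{proof}

We use one histogram for each class, and tie them together by linear forms in
general position, as is done in Stinson's decomposition method \cite{stinson}.

\begin{theorem}\label{thm:height1}
Let all heights be $1$, all widths be at least $2$, and $i_1>0$. Then
$\kappa(\Gamma)\ge\kappa_0$, with equality if and only if $w_k\ge\kappa_0$ for all
$k$. In that case $\Gamma$ has a linear scheme of complexity $\kappa_0$ over every
large enough finite field, and so
$\kappa(\Gamma)=\sigma(\Gamma)=\lambda(\Gamma)=\kappa_0$.
\end{theorem}
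\begin{proof}
By Corollary \ref{cor:lower}\,b) it suffices to give the scheme when all
$w_k\ge\kappa_0$. Choose an integer $L>0$ for which $V=L\kappa_0$ and all the
following numbers are integers:
$$
 c_t=\begin{cases}
   L & \text{if } t\in\{i_1,\dots,i_\ell\},\\
   (V-L)/(w_k-1) & \text{if } i_k<t<i_{k+1},\\
   0 & \text{otherwise,}
 \end{cases}
 \qquad
 c'_t=\begin{cases}
   V & \text{if } \max\{j_\ell,1\}\le t\le j_1,\\
   0 & \text{otherwise.}
 \end{cases}
$$
Using Lemma \ref{lemma:ramp}, share a vector $v$ in $N_1$ according to $c$, and
a vector $v'$ in $N_2$ according to $c'$. Shares in $N_2$ have size $V$. Since
$w_k\ge\kappa_0$, all $c_t$ are at most $L$, so by (\ref{eq:kappa0}) shares in
$N_1$ have size
$$
  L+\sum_{k<\ell}\Big(L-\frac{V-L}{w_k-1}\Big)=L\big(\ell-(\kappa_0-1)S\big)=V.
$$

A set represented by $(i,j)$ learns
$\phi(i,j)=\sum_{t\le i}c_t+\sum_{t\le j}c'_t$ independent linear forms in
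$(v,v')$. Along each step the first sum gains $V$ and the second loses $V$, so
$\phi$ has the same value $T$ at all minimal points. Hence $\phi\ge T$ at
qualified points. At an unqualified point $(i,j)$ we have $\phi\le T-L$. Indeed,
if $j\ge j_\ell$, then $\min\{j,j_1\}=j_k$ for some $k$, and $i<i_k$, so the term
$c_{i_k}=L$ of $\phi(i_k,j_k)$ is missing. If $j<j_\ell$, the term
$c'_{j_\ell}=V\ge L$ of $\phi(i_\ell,j_\ell)$ is missing. In neither case is a
non-zero term gained.

The dealer picks a uniform $z\in\F^T$ and sets $(v,v',\xi)=Gz$, where $G$ is a
fixed generic matrix and $\xi\in\F^L$ is the secret. The forms known to a set,
with or without the coordinates of $\xi$, make up a matrix $C$ of full row rank.
The map $G\mapsto CG$ is onto, so for generic $G$ each of these finitely many
matrices $CG$ has maximal rank. If $\phi\ge T$, the set therefore recovers $z$.
If $\phi+L\le T$, its forms and the coordinates of $\xi$ are jointly linearly
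independent in $z$, so it learns nothing about $\xi$. The complexity is
$V/L=\kappa_0$.
\end{proof}

For example, the staircase $(1,2)$, $(3,1)$, $(6,0)$ has $\kappa_0=9/5$. With
$L=5$ the histograms are $c=(5,4,5,2,2,5)$ and $c'=(9,9)$. Each has nine bars,
and $T=23$.

The last theorem is not needed for any of the above. It gives a second,
independent proof of the upper bound in Theorem \ref{thm:square}\,a).

\begin{theorem}\label{thm:two}
Let $\ell=2$, $i_1>0$, and $i_2-i_1=w\ge\max\{2,j_1-j_2\}$. Over every large
enough finite field $\Gamma$ has a linear scheme of complexity $2-1/w$. Thus
$\kappa(\Gamma)=\sigma(\Gamma)=\lambda(\Gamma)=2-1/w$.
\end{theorem}
\begin{proof}
Consider tuples consisting of a vector $z\in\F^{w-1}$, polynomials
$P_0,\dots,P_{w-1}$ of degree less than $i_2$, and polynomials
$Q_0,\dots,Q_{w-1}$ of degree less than $j_1$. Let $W$ be the space of those
tuples whose coefficients satisfy
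\begin{equation}\label{eq:match}
  [x^{i_1+s}]\,P_r(x)=[y^{j_2+r}]\,Q_s(y)\qquad(0\le r,s<w).
\end{equation}
The dealer picks a uniform element of $W$. Each $p\in N_1$ gets all the
$P_r(p)$, and each $q\in N_2$ gets all the $Q_s(q)$. Furthermore $z$ is shared by
Shamir's scheme with threshold $i_2$ in $N_1$, and independently with threshold
$j_1$ in $N_2$. Every share has $2w-1$ field elements.

Any $i_2$ members of $N_1$ know $z$ and all $P_r$. Since $j_1-j_2\le w$, by
(\ref{eq:match}) they know all coefficients of the $Q_s$ from degree $j_2$ on,
and $j_2$ members of $N_2$ supply the rest. The point $(i_1,j_1)$ is treated in
the same way. So qualified sets recover the whole tuple.

For each unqualified set, represented by $(i,j)$, there is a $w$-dimensional
subspace of tuples compatible with all its shares being zero. If $i<i_1$, let
the $P_r$ be arbitrary scalar multiples of a non-zero polynomial of degree less
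than $i_1$ vanishing on its members in $N_1$, and let everything else be zero.
The case $j<j_2$ is symmetric. Otherwise $i<i_2$ and $j<j_1$. Take polynomials $A$
and $B$ of degrees exactly $i_2-1$ and $j_1-1$ vanishing on its members in $N_1$
and $N_2$, respectively. Then $z$ is arbitrary, and one more dimension comes from
the non-zero solution
$$
  P_r=\big([y^{j_2+r}]B\big)\,A,\qquad Q_s=\big([x^{i_1+s}]A\big)\,B
$$
of (\ref{eq:match}). A generic linear map $W\to\F^w$ is bijective on each of
these finitely many subspaces. Take its value as the secret. It is then
independent of the shares of every unqualified set. The matching lower bound is
Corollary \ref{cor:lower}\,a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{blakley} G.~R. Blakley, Safeguarding cryptographic keys,
\emph{AFIPS Conf. Proc.} 48 (1979), 313--317.

\bibitem{BK} G.~R. Blakley and G.~A. Kabatianski, Generalized ideal
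secret-sharing schemes and matroids, \emph{Probl. Inf. Transm.} 33 (1997),
277--284.

\bibitem{BM} G.~R. Blakley and C. Meadows, Security of ramp schemes,
\emph{CRYPTO '84}, LNCS 196 (1985), 242--268.

\bibitem{BD} E.~F. Brickell and D.~M. Davenport, On the classification of ideal
secret sharing schemes, \emph{J. Cryptology} 4 (1991), 123--134.

\bibitem{crapo} H.~H. Crapo, Single-element extensions of matroids,
\emph{J. Res. Nat. Bur. Standards} 69B (1965), 55--65.

\bibitem{CHLSW} C. Crowley, J. Huh, M. Larson, C. Simpson and B. Wang, The
Bergman fan of a polymatroid, arXiv:2207.08764.

\bibitem{CMP} L. Csirmaz, F. Mat\'u\v s and C. Padr\'o, Bipartite secret sharing
and staircases, \emph{Discrete Math.} 347(5) (2024); arXiv:2103.04904. Statement
numbers refer to the revised version.

\bibitem{FHKP} O. Farr\`as, T. Hansen, T. Kaced and C. Padr\'o, Optimal
non-perfect uniform secret sharing schemes, \emph{CRYPTO 2014}, LNCS 8617,
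217--234.

\bibitem{FMP} O. Farr\`as, J. Mart\'\i-Farr\'e and C. Padr\'o, Ideal multipartite
secret sharing schemes, \emph{J. Cryptology} 25 (2012), 434--463.

\bibitem{FMPV} O. Farr\`as, J.~R. Metcalf-Burton, C. Padr\'o and L. V\'azquez, On
the optimization of bipartite secret sharing schemes, \emph{Des. Codes
Cryptogr.} 63 (2012), 255--271.

\bibitem{helgason} T. Helgason, Aspects of the theory of hypermatroids,
\emph{Hypergraph Seminar}, Lecture Notes in Math. 411 (1974), 191--214.

\bibitem{HC} Y. Huang and Q. Chen, Secret sharing for one-element extensions of
matroid ports, arXiv:2612.33255.

\bibitem{MP} J. Mart\'\i-Farr\'e and C. Padr\'o, On secret sharing schemes,
matroids and polymatroids, \emph{J. Math. Cryptol.} 4 (2010), 95--120.

\bibitem{matus} F. Mat\'u\v s, Polymatroids and polyquantoids, arXiv:1210.7931.

\bibitem{PS} C. Padr\'o and G. S\'aez, Secret sharing schemes with bipartite
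access structure, \emph{IEEE Trans. Inform. Theory} 46 (2000), 2596--2604.

\bibitem{shamir} A. Shamir, How to share a secret, \emph{Comm. ACM} 22 (1979),
612--613.

\bibitem{stinson} D.~R. Stinson, Decomposition constructions for secret-sharing
schemes, \emph{IEEE Trans. Inform. Theory} 40 (1994), 118--125.

\end{thebibliography}
\end{document}
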